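# On Control of Drawdown over Many Horizons: Optimal Growth and an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk mandate may limit the loss over every day, every month and every year at once. We study expected logarithmic growth under an arbitrary *schedule* of such drawdown limits, enforced along every supported return path. Returns are i.i.d., with any number of assets and proportional costs on positions. We assume that the standardized return of the maximum-Sharpe portfolio is bounded by $\kappa$ and that its one-stage Sharpe ratio satisfies $0<\theta\le1/(4\kappa)$. From the schedule we compute one number, the *sustainable volatility* $\sigma_\star$. For every schedule and horizon, the optimal growth rate equals $\theta\sigma_\star-\sigma_\star^2/2$ up to factors depending only on $\kappa$. The formula is asymptotically exact when $\theta\to0$ and no single time scale dominates. In both cases a linear policy with a safety filter attains it. For square-root-of-time limits it gives an iterated-logarithm law with a sharp constant. For a single rolling window, in a specified tight-limit regime, a square-root feedback law asymptotically earns at least 79% of the optimum. Linear time-invariant policies and constant-gain drawdown modulation can both lose an unbounded factor.

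## 1 Introduction

A drawdown limit usually comes with a time scale. An account may be allowed to lose 2% in a day, 4% in any month and 10% in any year. We ask how fast wealth can grow when all such limits must hold with certainty, and which feedback law achieves that rate.

Our starting point is Hsieh (2026), who imposes one limit on the whole horizon and compares two policy classes. A drawdown-modulated policy has a bound on its logarithmic loss that does not depend on the length of the interval. A linear time-invariant (LTI) policy $u(k)=KV(k)$ has a bound proportional to that length. Mandates such as the one above lie between these extremes. For them, old peaks expire, so the running maximum no longer summarizes the past and the one-dimensional Bellman recursion of that paper is unavailable.

### 1.1 Rolling Drawdown Limits and Related Work

For a single limit in continuous time, optimal long-run growth was determined by Grossman and Zhou (1993) and Cvitanić and Karatzas (1994). Cherny and Obłój (2013) and Kardaras et al. (2017) treat general markets. In discrete time, Klass and Nowicki (2005) show that the Grossman–Zhou policy need not be optimal, and Hernández-Bustos and Hernández-Hernández (2023) characterize the optimal rate. All these works use one reference level.

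Drawdown modulation is due to Hsieh and Barmish (2017). It can behave like a stop-loss order, which led Hsieh (2023) to add restarts. Yang and Zhong (2013) propose and backtest a policy based on one rolling window. We know of no earlier matching upper and lower bounds on growth under hard rolling-window limits.

Several tools below are borrowed.

- Overriding a nominal controller only when safety requires it is the safety-filter idea; see Ames et al. (2017) and Wabersich and Zeilinger (2021).
- Our converse averages likelihood ratios over many scales, as in lower bounds for adaptive testing (Spokoiny, 1996). It also uses the squared-drawdown device of Dubins and Schwarz (1988).
- The loss budget in Section 4.4 is a token bucket in the sense of Cruz (1991).

Our iterated-logarithm factor also occurs in the exact variation of Brownian motion and of random walks (Taylor, 1972; Lewko and Lewko, 2015). Those results concern a given process, whereas our converse covers every causal policy.

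### 1.2 Contributions

All results are proved under Assumption 2.2, which requires i.i.d. returns and $0<\kappa\theta\le1/4$.

The main result, Theorem 4.4, determines the optimal growth rate for every schedule and horizon, up to factors depending only on $\kappa$. It is asymptotically exact when $\theta\to0$ and no single scale dominates. For example, suppose the logarithmic loss over any $n$ stages may not exceed $D_0\sqrt n$. With horizon $N$, fixed $\kappa$, and $\ell=\min\{N,\lfloor\theta^{-2}\rfloor\}\to\infty$, the optimal rate is asymptotic to
$$
\theta\sigma-\frac{\sigma^2}{2},\qquad \sigma=\min\Big\{\theta,\ \frac{D_0}{\sqrt{2\log\log \ell}}\Big\}.
$$

For one tight rolling window, Theorem 4.8 places the leading constant between $1/2$ and $\sqrt{\pi/8}$ in the asymptotic regime stated there. Section 5 shows that neither LTI feedback nor constant-gain modulation is order-optimal for all schedules.

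*Notation.* We write $z^\pm=\max\{\pm z,0\}$ for scalars and $|u|$ for the componentwise absolute value of a vector. The positive constants $c$ and $C$ depend only on $\kappa$. For a process $A$,
$$
\langle A\rangle:=\frac1N\sum_{k=0}^{N-1}\mathbb E[A(k)],\qquad \|A\|:=\langle A^2\rangle^{1/2}.
$$

## 2 Preliminaries

Fix a horizon $N\ge1$, and let $V(k)$ be the account value at stage $k$, with $V(0)>0$.

**Definition 2.1 (Drawdown Schedule).** A *schedule* is a sequence $0<d_1\le\dots\le d_N\le1$. A positive wealth path *respects* it if $V(k)\ge(1-d_{k-i})V(i)$ for all $0\le i<k\le N$. Equivalently,
$$
\log\frac{V(i)}{V(k)}\le D(k-i),\qquad D(n):=-\log(1-d_n)\in(0,\infty].
$$
We set $D(0)=0$.

A constant schedule is the usual maximum-drawdown limit. A limit $d$ on every rolling window of $L$ stages corresponds to $d_n=d$ for $n\le L$ and $d_n=1$ otherwise. Several limits are combined by taking the minimum.

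### 2.1 Return Model

The returns $X(k)$ take values in a known compact set $\mathcal X\subset\mathbb R^m$, with mean $\mu$ and positive definite covariance $\Sigma$. Given cost rates $\varepsilon\in\mathbb R^m_+$, put $f(K):=K^\top\mu-\varepsilon^\top|K|$. The maximal net Sharpe ratio is
$$
\theta:=\max\{f(K):K^\top\Sigma K=1\}.
$$
Let $K_\star$ be a maximizer. Then $\xi(k):=K_\star^\top(X(k)-\mu)$ has mean zero and variance one.

**Assumption 2.2.** The returns are i.i.d., $|K_\star^\top(x-\mu)|\le\kappa$ for all $x\in\mathcal X$, and $0<\kappa\theta\le1/4$.

This assumption is in force throughout. It implies $\kappa\ge1$ and $\theta\le1/4$.

### 2.2 Account Dynamics and Policy Performance

We use the dynamics of Hsieh (2026),
$$
V(k+1)=V(k)+u(k)^\top X(k)-\varepsilon^\top|u(k)|.
$$
A causal policy chooses $u(k)$ as a measurable function of $X(0),\dots,X(k-1)$, and $\mathbb E_k$ denotes expectation given these returns. A policy is *robustly safe* if its wealth is positive and respects the schedule along every path in $\mathcal X^N$.

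Define the net return, the logarithmic return and the *exposure* by
$$
Y(k):=\frac{V(k+1)}{V(k)}-1,\qquad y(k):=\log(1+Y(k)),\qquad a(k):=\mathbb E_k[Y(k)\xi(k)].
$$
The *growth rate* of a policy is $G:=N^{-1}\mathbb E\log(V(N)/V(0))=\langle y\rangle$. This is the criterion of Kelly (1956); Hsieh (2026) maximizes expected terminal wealth instead. We write
$$
g(\sigma):=\theta\sigma-\sigma^2/2 .
$$
On $[0,\theta]$, this function is increasing, concave and at least $\theta\sigma/2$.

**Lemma 2.3 (One-Stage Estimates).** *Suppose wealth is almost surely positive, and suppress the argument $k$.*

1. *For every real $s$, $\mathbb E_k[(1-s\xi)Y]\le(\theta-s)a$.*
2. *$|a|\le\frac83\kappa\,\mathbb E_k[Y^-]$.*
3. *If $0\le\kappa s\le1/3$, then $\mathbb E_k[y]\le(\theta-s)a+(1+\kappa s)s^2/2$.*
4. *The action $u=aVK_\star$ with $0\le a\le\theta$ has exposure $a$. It satisfies $|y|\le2\kappa a$ for every return in $\mathcal X$, and*
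$$
\mathbb E_k[y]\ge(1-2\kappa\theta)g(a)\ge\theta a/4,\qquad \mathbb E_k[y^2]\le(1+\kappa\theta)^3a^2\le2a^2 .
$$

*Proof.* With $K=u/V$, we have $\mathbb E_kY=f(K)$ and $a=K^\top\Sigma K_\star$. Since $f$ is superadditive and positively homogeneous, for $t>0$,
$$
\theta+tf(K)\le f(K_\star+tK)\le\theta\,(1+2ta+t^2K^\top\Sigma K)^{1/2}.
$$
Letting $t\downarrow0$ gives $\mathbb E_kY\le\theta a$, which proves item 1.

Taking $s=\theta$ in item 1 gives $\frac34\mathbb E_kY^+\le\frac54\mathbb E_kY^-$. Item 2 follows from $|a|\le\kappa\mathbb E_k|Y|$. Since $Y^-\le1$, we also see that $Y$ is integrable and $a$ is bounded.

The remaining items use
$$
|\log(1+z)-z+z^2/2|\le|z|^3/2\qquad(|z|\le1/3).\tag{1}
$$
For item 3, take expectations in
$$
y\le(1-s\xi)(1+Y)-1-\log(1-s\xi)
$$
and apply item 1 and (1).

In item 4, $Y=a(\theta+\xi)$. Hence $|Y|\le\frac54\kappa a<\frac13$ and $\mathbb E_kY^2=(1+\theta^2)a^2$, where $\theta^2\le\kappa\theta/4$. By (1), $|y|\le(1+\kappa\theta)|Y|$ and
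$$
\mathbb E_ky\ge\theta a-(1+\theta^2)(1+\tfrac54\kappa\theta)\frac{a^2}2\ge g(a)-\kappa\theta a^2 .
$$
Since $a^2\le2g(a)$, the claims follow. ∎

### 2.3 Sustainable Volatility

**Definition 2.4 (Sustainable Volatility).** Let $\ell:=\min\{N,\lfloor\theta^{-2}\rfloor\}$. For each integer $j\ge0$ with $2^j\le\ell$, put
$$
b_j:=\min\big\{D(n)/\sqrt n:\ 2^j\le n<2^{j+1},\ n\le\ell\big\}.
$$
List these numbers in increasing order as $\beta_1\le\beta_2\le\cdots$, and define
$$
\sigma_\star:=\min\Big\{\theta,\ \min_r\frac{\beta_r}{\sqrt{2\log(r+1)}}\Big\}.
$$

Thus $b_j$ is the tightest limit at scale $2^j$, measured in units of volatility, and $\beta_1=\min_{n\le\ell}D(n)/\sqrt n$. Note that $\sigma_\star\le\beta_1$.

## 3 Robust Drawdown-Safe Control

### 3.1 A Filtered Linear Policy

Define the logarithmic *rolling cushion* and the logarithmic drawdown since inception by
$$
B(k):=\min_{1\le n\le\min\{\ell,k+1\}}\Big[D(n)-\log\frac{V(k+1-n)}{V(k)}\Big],\qquad q(k):=\max_{i\le k}\log\frac{V(i)}{V(k)}.
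$$
Let $R:=D(\ell)$ if $\ell<N$, and $R:=\infty$ otherwise. For $\sigma\in(0,\theta]$, the *filtered linear policy* $\pi^\sigma$ is
$$
u(k)=a(k)V(k)K_\star,\qquad a(k)=\min\Big\{\sigma,\ \frac{\theta\,(R-q(k))}{32}\Big\}\,\mathbf 1\{B(k)\ge2\kappa\sigma\}.
$$
It follows an LTI law, pauses when a rolling limit is close, and modulates its exposure during a very deep drawdown.

**Proposition 3.1 (Robust Safety).** *For every $\sigma\in(0,\theta]$, the policy $\pi^\sigma$ is robustly safe.*

*Proof.* Suppose that the schedule is respected up to stage $k$ and that $q(k)<R$.

If $a(k)>0$, Lemma 2.3 gives $y(k)\ge-2\kappa\sigma\ge-B(k)$. So all limits with lag $n\le\ell$ hold at stage $k+1$. If $a(k)=0$, they hold because $D(n-1)\le D(n)$.

If $R=\infty$, there are no further limits. Otherwise $|y(k)|\le(R-q(k))/64$, so $q(k+1)=(q(k)-y(k))^+<R$. This covers the lags $n>\ell$, for which $D(n)\ge R$. Induction completes the proof. ∎

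### 3.2 Frequency of Intervention

Over a long horizon the filter may intervene many times. Its cost depends only on the fraction of stages at which it does so.

**Theorem 3.2 (Rare Intervention).** *For each $\eta\in(0,1]$ there is $\Lambda=\Lambda(\eta,\kappa)$ with the following property. If*
$$
0<\sigma\le\frac{\sigma_\star}{(1+\eta)(1+2\kappa\theta)}\qquad\text{and}\qquad\sigma\le\frac{\beta_1}{\Lambda},
$$
*then $\pi^\sigma$ satisfies $\langle\mathbf 1\{a\ne\sigma\}\rangle\le\eta$ and*
$$
G\ge(1-\eta)(1-2\kappa\theta)\,g(\sigma).
$$

*Proof.* We use the inequality of Freedman (1975). If martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $w$, then their partial sums reach $z>0$ with probability at most $\exp(-z^2/(2(w+bz)))$.

*Step 1: pauses.* Put $v:=(1+2\kappa\theta)\sigma$ and $\hat\sigma:=(1+\eta)v$. Then $\hat\sigma\le\min\{\sigma_\star,3\sigma\}$. Choose $\delta=\delta(\eta)\in(0,1/4]$ such that
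$$
\nu:=\frac{(1-2\delta)^2(1+\eta)^2}{(1+\delta)(1+\delta^2)}>1,
$$
and require $\Lambda\ge2\kappa/\delta$.

Let $\Delta(t):=\mathbb E_t[y(t)]-y(t)$, with $\Delta(t):=0$ for $t<0$. By Lemma 2.3, these martingale differences are bounded by $4\kappa\sigma$, have conditional variance at most $v^2$, and satisfy $\Delta(t)\ge-y(t)$ for $t\ge0$.

Fix $k$ and write $S(n):=\sum_{t=k+1-n}^{k-1}\Delta(t)$. If $B(k)<2\kappa\sigma$, then for some $j$ with $b_j<\infty$ and some $n\in[2^j,2^{j+1})$,
$$
S(n)>D(n)-2\kappa\sigma\ge(1-\delta)b_j\sqrt n.\tag{2}
$$
Split $[2^j,2^{j+1})$ into at most $\lceil\delta^{-2}\rceil$ integer intervals $[n',n'']$ with $n''-n'\le\delta^2n'$. If (2) holds for some $n$ in such an interval, then
$$
S(n'')>(1-2\delta)b_j\sqrt{n'}\qquad\text{or}\qquad\max_{n'\le n\le n''}\big(S(n)-S(n'')\big)>\delta b_j\sqrt{n'} .
$$
The first event involves at most $(1+\delta^2)n'$ martingale differences. The second involves partial sums of $-\Delta$ that start at the fixed time $k+1-n''$ and have at most $\delta^2n'$ terms. By Freedman's inequality, each event has probability at most
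$$
\exp\Big(-\frac{(1-2\delta)^2b_j^2}{2(A_1+A_2)}\Big),\qquad A_1:=(1+\delta^2)v^2,\quad A_2:=\frac{4\kappa\sigma b_j}{\delta\,2^{j/2}} .
$$

If $A_2\le\delta A_1$, this bound is at most $\exp(-\nu b_j^2/(2\hat\sigma^2))$. Otherwise $A_1+A_2\le2A_2/\delta$, and it is at most $\exp(-\delta^2\Lambda2^{j/2}/(64\kappa))$. Our hypotheses give
$$
\frac{\beta_r^2}{2\hat\sigma^2}\ge\max\Big\{\log(r+1),\frac{\Lambda^2}{18}\Big\}.
$$
Summing over all intervals, we obtain
$$
\mathbb P(a(k)=0)\le2\lceil\delta^{-2}\rceil\Big[\sum_{r\ge1}\min\{(r+1)^{-\nu},e^{-\Lambda^2/18}\}+\sum_{j\ge0}e^{-\delta^2\Lambda2^{j/2}/(64\kappa)}\Big].
$$
By dominated convergence, the right side is at most $\eta/2$ for large $\Lambda$.

*Step 2: modulation.* The event $0<a(k)<\sigma$ can occur only if $R<\infty$. In that case $\ell=\lfloor\theta^{-2}\rfloor$ and
$$
R\ge\beta_1\sqrt\ell\ge\frac{\Lambda\sigma}{2\theta}.
$$
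Let $F(q):=-\log(1-q/R)-q/R$ for $q<R$. Since $F\ge0=F(0)$, we have $F(q^+)\le F(q)$.

Write $z=R-q(k)$ and recall that $|y(k)|\le z/64$. Taylor's formula and Lemma 2.3 give
$$
\mathbb E_kF(q(k+1))-F(q(k))\le-\Big(\frac1z-\frac1R\Big)\frac{\theta a(k)}4+\frac{2a(k)^2}{z^2}.
$$
If $z\ge R/2$, this drift is at most $8\sigma^2/R^2$. If $z<R/2$, it is at most $-\theta a(k)/(16z)$, because $a(k)/z\le\theta/32$.

Take $\Lambda\ge128$. On $\{0<a(k)<\sigma\}$ we have $a(k)=\theta z/32$ and $z<32\sigma/\theta\le R/2$. The drift there is at most $-\theta^2/512$. Summing over $k$ and using $F(q(N))\ge F(q(0))$ yields
$$
\langle\mathbf 1\{0<a<\sigma\}\rangle\le\frac{4096\,\sigma^2}{\theta^2R^2}\le\frac{2^{14}}{\Lambda^2}.
$$
This is also at most $\eta/2$ for large $\Lambda$.

Finally, by Lemma 2.3, $\mathbb E_ky(k)$ is always nonnegative and is at least $(1-2\kappa\theta)g(\sigma)$ when $a(k)=\sigma$. This proves the growth bound. ∎

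## 4 Optimal Robust Drawdown-Safe Control

### 4.1 The Control Problem and a Second-Moment Bound

**Problem 4.1 (Optimal Growth under a Schedule).** Determine
$$
G^\star:=\sup\{G:\text{the policy is causal and robustly safe}\}.
$$

Competing policies may use all assets, sell short and depend on the entire past. Besides positivity of wealth, our upper bounds use just one consequence of safety. Since $Y\ge y$,
$$
\sum_{t=i}^{k-1}Y(t)\ge-D(n)\qquad\text{whenever }0\le k-i\le n.\tag{3}
$$

**Lemma 4.2 (Second Moment of the Exposure).** *Every robustly safe policy satisfies $\|a\|\le25\kappa^2\beta_1$.*

*Proof.* We may assume $\beta_1<\infty$. Choose $n\le\ell$ with $D:=D(n)=\beta_1\sqrt n$. Cut the horizon into at most $2N/n$ blocks of at most $n$ stages.

On one block, start from $Q=0$ and set $Q(k+1):=(Q(k)-Y(k))^+$. By (3), $0\le Q\le D$. Moreover,
$$
Q(k+1)^2\ge Q(k)^2-2Q(k)Y(k)+(Y(k)^-)^2 .
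$$
This is an identity when $Y(k)\le0$. Otherwise it follows from convexity of $z\mapsto(z^+)^2$.

Let $A^2:=\sum\mathbb E[a(k)^2]$, with the sum taken over the block. Lemma 2.3, the Cauchy–Schwarz inequality and $\theta\sqrt n\le1$ give
$$
A^2\le8\kappa^2\sum\mathbb E[(Y(k)^-)^2]\le8\kappa^2\Big(D^2+2D\theta\sum\mathbb E|a(k)|\Big)\le8\kappa^2(D^2+2DA).
$$
Hence $A\le17\kappa^2D$. Summing $A^2$ over the blocks proves the lemma. ∎

### 4.2 Stress Tests at Many Scales

Inequality (3) survives any absolutely continuous change of measure. We apply it under *stress laws* that give $\xi$ a negative mean during a block of stages. Each stress law bounds the exposure weighted by a likelihood ratio. With enough scales, the average of these weights is close to one, so the unweighted exposure is bounded too.

**Proposition 4.3 (Multiscale Stress Bound).** *For each $\eta\in(0,1]$ there is $r_0=r_0(\eta,\kappa)$ such that every robustly safe policy satisfies*
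$$
\langle a\rangle\le(1+\eta)\frac{\beta_r}{\sqrt{2\log(r+1)}}
$$
*for every $r\ge r_0$ for which $\beta_r$ is defined.*

*Proof.* Assume $\beta_r<\infty$. Throughout, $r$ is large in terms of $\eta$ and $\kappa$ only.

There are $r$ lags $n\le\ell$, in distinct dyadic ranges, with $D(n)\le\beta_r\sqrt n$. List them in increasing order and keep every $I$-th one, where $I:=\lceil(\log r)^2\rceil$. This leaves $p=\lfloor r/I\rfloor$ lags satisfying
$$
n_1\ge2^{I-1},\qquad n_{i+1}\ge2^{I-1}n_i .
$$
Set
$$
\delta:=\frac\eta2,\qquad\lambda:=\sqrt{\frac{2\log r}{1+3\delta}},\qquad H:=e^{(1+2\delta)\lambda^2/2},\qquad s_i:=\frac{\lambda}{\sqrt{n_i}} .
$$
Then $\kappa s_i\le\kappa\lambda2^{(1-I)/2}$, which tends to zero as $r\to\infty$.

For each $i$, cut the horizon into consecutive blocks of $n_i$ stages, the last possibly shorter. If stage $k$ lies in the block starting at $k_0$, define
$$
Z_i(k):=\prod_{t=k_0}^{k-1}(1-s_i\xi(t)),\qquad\chi_i(k):=\mathbf 1\Big\{\max_{k_0\le t\le k}Z_i(t)\le H\Big\}.
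$$
Put $W_i:=\chi_iZ_i$ and $W:=p^{-1}\sum_iW_i$.

*Step 1: the weighted bound.* Within a block, $\sum_k\chi_i(k)Y(k)$ is a sum over an initial segment. By (3), it is at least $-D(n_i)$. Multiply by the probability density $\prod_t(1-s_i\xi(t))$, where the product runs over the block, and take expectations. Lemma 2.3 gives
$$
-D(n_i)\le\sum_k\mathbb E\big[W_i(k)(1-s_i\xi(k))Y(k)\big]\le(\theta-s_i)\sum_k\mathbb E[W_i(k)a(k)].
$$
Since $n_i\le\theta^{-2}$, we have $s_i-\theta\ge(\lambda-1)/\sqrt{n_i}>0$. The last sum is therefore at most $\beta_rn_i/(\lambda-1)$.

There are at most $N/n_i+1$ blocks, and $\sum_in_i\le2N$. Averaging over $i$ gives
$$
\langle Wa\rangle\le\frac{1+2/p}{\lambda-1}\,\beta_r .\tag{4}
$$

*Step 2: the weight is nearly one.* For large $r$, Taylor's formula gives
$$
\mathbb E(1-s_i\xi)^{1+\delta}\le1+\tfrac12\delta(1+\delta)(1-\kappa s_i)^{\delta-1}s_i^2\le1+\tfrac12\delta(1+\tfrac32\delta)s_i^2 .
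$$
Within a block, $Z_i$ is a martingale of mean one and $Z_i^{1+\delta}$ is a submartingale. Let $\tau$ be the first time in the block at which $Z_i>H$. Optional stopping yields
$$
1-\mathbb EW_i(k)=\mathbb E[Z_i(\tau);\tau\le k]\le H^{-\delta}\,\mathbb E[Z_i(k)^{1+\delta}]\le e^{-\delta^2\lambda^2/4}.
$$

Next, $\mathbb E[W_i(k)^2]\le H\,\mathbb EZ_i(k)=H$. For $i<i'$, the products $Z_i(k)$ and $Z_{i'}(k)$ share at most $n_i$ stages. Hence
$$
\mathbb E[W_i(k)W_{i'}(k)]\le(1+s_is_{i'})^{n_i}\le\exp\big(\lambda^22^{(1-I)/2}\big).
$$
Combining these three estimates,
$$
\|W-1\|^2\le\frac Hp+\exp\big(\lambda^22^{(1-I)/2}\big)-1+2e^{-\delta^2\lambda^2/4}.
$$
Since $H=r^{(1+2\delta)/(1+3\delta)}$, we get $\|W-1\|\le r^{-\rho}$ for some $\rho=\rho(\eta)>0$ and all large $r$.

*Step 3: removing the weight.* By (4), the Cauchy–Schwarz inequality and Lemma 4.2,
$$
\langle a\rangle\le\langle Wa\rangle+\|a\|\,\|W-1\|\le\beta_r\Big[\frac{1+2/p}{\lambda-1}+25\kappa^2r^{-\rho}\Big].
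$$
The bracket, multiplied by $\sqrt{2\log(r+1)}$, tends to $\sqrt{1+3\delta}<1+\eta$. ∎

### 4.3 The Optimal Growth Rate

**Theorem 4.4 (Optimal Growth under a Drawdown Schedule).** *Let Assumption 2.2 hold.*

*(a) For every horizon and every schedule,*
$$
c\,g(\sigma_\star)\le G^\star\le C\,g(\sigma_\star),
$$
*where $c$ and $C$ depend only on $\kappa$. A filtered linear policy achieves the lower bound.*

*(b) Consider any sequence of markets, horizons and schedules with $\kappa$ fixed, $\theta\to0$ and $\beta_1/\sigma_\star\to\infty$. Then*
$$
G^\star=(1+o(1))\Big(\theta\sigma_\star-\frac{\sigma_\star^2}2\Big).
$$
*This rate is attained by policies $\pi^\sigma$ with suitable $\sigma=(1-o(1))\sigma_\star$.*

*Proof.* *Lower bounds.* For (a), apply Theorem 3.2 with $\eta=1/2$ and $\sigma=\sigma_\star/\max\{3,\Lambda\}$. This is allowed because $\sigma_\star\le\beta_1$. By concavity,
$$
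G\ge\frac{g(\sigma)}4\ge\frac{g(\sigma_\star)}{4\max\{3,\Lambda\}}.
$$
For (b), fix $\eta$ and take $\sigma=\sigma_\star/((1+\eta)(1+2\kappa\theta))$. Theorem 3.2 applies eventually and gives $\liminf G/g(\sigma_\star)\ge(1-\eta)/(1+\eta)$. Now let $\eta\to0$ sufficiently slowly along the sequence.

*Upper bounds.* If $\sigma_\star=\theta$, item 3 of Lemma 2.3 with $s=\theta$ gives $G\le(1+\kappa\theta)g(\theta)$. This suffices for both parts. Otherwise $\sigma_\star=\beta_r/\sqrt{2\log(r+1)}$ for some $r$.

For (a), use Proposition 4.3 if $r\ge r_0(1,\kappa)$, and Lemma 4.2 if not. In either case $\langle a\rangle\le C\sigma_\star$. Therefore $G\le\theta\langle a\rangle\le2C\,g(\sigma_\star)$.

For (b), we have $\sqrt{2\log(r+1)}\ge\beta_1/\sigma_\star\to\infty$. Proposition 4.3 then gives $\langle a\rangle\le(1+o(1))\sigma_\star$, uniformly over robustly safe policies. Item 3 of Lemma 2.3 with $s=\sigma_\star$ yields
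$$
G\le(1+o(1))(\theta-\sigma_\star)\sigma_\star+(1+\kappa\theta)\frac{\sigma_\star^2}2=(1+o(1))\,g(\sigma_\star).\qquad∎
$$

**Corollary 4.5 (Iterated-Logarithm Law).** *Let $D(n)=D_0\sqrt n$. As $\ell\to\infty$ with $\kappa$ fixed, uniformly in $D_0>0$,*
$$
G^\star=(1+o(1))\;g\Big(\min\Big\{\theta,\frac{D_0}{\sqrt{2\log\log\ell}}\Big\}\Big).
$$

*Proof.* There are $J=\lfloor\log_2\ell\rfloor+1$ scales, and every $\beta_r$ equals $D_0$. Hence $\sigma_\star=\min\{\theta,D_0/\sqrt{2\log(J+1)}\}$ and $\beta_1/\sigma_\star\to\infty$. Also $\theta\le\ell^{-1/2}\to0$ and $\log(J+1)\sim\log\log\ell$. Theorem 4.4(b) applies along any sequence of values of $D_0$. ∎

**Corollary 4.6 (Finitely Many Windows).** *Impose logarithmic limits $D_1,\dots,D_p$ on rolling windows of lengths $L_1,\dots,L_p$. Then $\beta_1=\min_iD_i/\sqrt{\min\{L_i,\ell\}}$, and*
$$
c\,\theta\min\Big\{\theta,\frac{\beta_1}{\sqrt{\log(3p)}}\Big\}\le G^\star\le C\,\theta\min\{\theta,\beta_1\}.
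$$

*Proof.* Here $D(n)=\min\{D_i:L_i\ge n\}$, which gives the formula for $\beta_1$.

Let $z=\beta_r/\beta_1<\infty$ and $L_i'=\min\{L_i,\ell\}$. A lag $n\le\ell$ with $D(n)\le\beta_r\sqrt n$ lies in $[L_i'/z^2,L_i']$ for some $i$. Counting dyadic ranges gives
$$
r+1\le p(2\log_2z+3)\le3pz.
$$
Hence $\log(r+1)\le z^2\log(3p)$, so $\beta_r/\sqrt{2\log(r+1)}\ge\beta_1/\sqrt{2\log(3p)}$. Apply Theorem 4.4(a). ∎

The factor $\sqrt{\log(3p)}$ cannot be removed. It occurs when the $L_i\le\ell$ lie in distinct dyadic ranges and the ratios $D_i/\sqrt{L_i}$ are equal, since then $\beta_p=\beta_1$.

**Remark 4.7 (Dependent Returns).** The proof of Theorem 4.4 uses only Lemma 2.3 and the relations $\mathbb E_k\xi(k)=0$, $\mathbb E_k\xi(k)^2=1$ and $|\xi(k)|\le\kappa$. It therefore also covers means, covariances and supports that depend on the past, provided that the conditional maximal net Sharpe ratio is the constant $\theta$ and the bound $\kappa$ is uniform.

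### 4.4 A Single Rolling Window

One tight window does not satisfy the hypothesis $\beta_1/\sigma_\star\to\infty$. For this case we obtain explicit constants from a different policy.

Given a logarithmic limit $D$ on windows of $L$ stages, start a loss budget at $z(0)=1$. Use $u(k)=a(k)V(k)K_\star$, where
$$
a(k)=D\min\Big\{\sqrt{\frac{z(k)}L},\frac{z(k)}{8\kappa}\Big\},\qquad z(k+1)=\min\Big\{1,\ z(k)+\frac1L+\frac{2y(k)}D\Big\}.\tag{5}
$$
Away from zero, the exposure is proportional to the square root of the budget.

**Theorem 4.8 (Square-Root Modulation).** *Fix $\kappa$, and suppose that*
$$
L\to\infty,\qquad N/L\to\infty,\qquad\theta\sqrt L\to0,\qquad D/(\theta\sqrt L)\to0.
$$
*Then policy (5) is eventually robustly safe, and its growth rate $G$ satisfies*
$$
\Big(\frac12-o(1)\Big)\frac{\theta D}{\sqrt L}\le G\le G^\star\le\Big(\sqrt{\frac\pi8}+o(1)\Big)\frac{\theta D}{\sqrt L}.
$$
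*In particular, $\liminf G/G^\star\ge\sqrt{2/\pi}>0.79$.*

*Proof.* *Safety.* Since $a(k)\le D/\sqrt L=o(\theta)$, item 4 of Lemma 2.3 applies eventually. Write $z=z(k)$ and $\zeta=2y(k)/D$. Then
$$
|\zeta|\le\omega z,\qquad\omega:=\min\{1/2,\ 4\kappa/\sqrt{zL}\}.
$$
So the budget stays in $(0,1]$. For $0\le k-i\le L$, recursion (5) gives $0<z(k)\le2+(2/D)\sum_{t=i}^{k-1}y(t)$. This is the required limit.

*Lower bound.* The function $\varphi(z):=z-\frac23z^{3/2}$ is concave on $[0,\infty)$ and maximal at $1$. Hence truncating the budget at $1$ cannot decrease $\varphi$. We have
$$
\varphi'(z+1/L)\ge1-\sqrt z-L^{-1/2},\qquad0\le\mathbb E_k\zeta\le\frac{2\theta}{\sqrt L},\qquad\mathbb E_k\zeta^2\le(1+\kappa\theta)^3\frac{4z}L .
$$
Expanding around $z+1/L$ and using $\varphi''(z)=-1/(2\sqrt z)$, we find
$$
L\big(\mathbb E_k\varphi(z(k+1))-\varphi(z)\big)\ge1-\sqrt z-L^{-1/2}-2\theta-(1+\kappa\theta)^3\sqrt{\frac z{1-\omega}} .
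$$
Now $\sqrt{z/(1-\omega)}\le(1+\omega)\sqrt z\le\sqrt z+4\kappa/\sqrt L$. Also, (5) implies $\sqrt z\le a(k)\sqrt L/D+8\kappa/\sqrt L$. The right side is therefore at least $1-2a(k)\sqrt L/D-o(1)$, uniformly in $z$.

Summing over $k$ and using $\varphi(z(N))\le\varphi(z(0))$ gives $\langle a\rangle\ge(1-o(1))D/(2\sqrt L)$. Since $a=o(\theta)$ uniformly, Lemma 2.3 gives $G\ge(1-o(1))\theta\langle a\rangle$.

*Upper bound.* Fix $\delta>0$ and a robustly safe policy, and extend the i.i.d. returns beyond stage $N$. Divide time into consecutive cycles. A cycle starting at $k_0$ ends at the first $k$ for which $\sum_{t=k_0}^{k-1}\xi(t)\ge\delta\sqrt L$ or $k=k_0+L$. Within it, put
$$
U(k):=\delta\sqrt L+\kappa-\sum_{t=k_0}^{k-1}\xi(t),\qquad T(k):=D+\sum_{t=k_0}^{k-1}Y(t).
$$
For $k\le N$, both are nonnegative up to and including the end of the cycle, by $|\xi|\le\kappa$ and (3). By Lemma 2.3,
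$$
\mathbb E_k[(U-\xi)(T+Y)]-UT=U\,\mathbb E_kY-a\le(\theta U-1)a .
$$
Over one cycle, $UT$ falls by at most its initial value. If $M$ cycles begin before stage $N$, it follows that
$$
\langle a\rangle\le\frac{(\delta\sqrt L+\kappa)D\,\mathbb E[M]}N+\theta\|U\|\,\|a\|.\tag{6}
$$

Doob's inequality, applied to the backward sums $\sum_{t=k-n}^{k-1}\xi(t)$ with $n\le\min\{k,L\}$, gives $\|U\|\le(\delta+2)\sqrt L+\kappa$. Eventually $L\le\ell$, so Lemma 4.2 gives $\|a\|\le25\kappa^2D/\sqrt L$. The last term of (6) is thus $o(D/\sqrt L)$.

The cycle lengths are i.i.d. copies of a variable $\tau\le L$, and Wald's identity gives $\mathbb E[M]\le(N+L)/\mathbb E[\tau]$. Let $\mathcal N$ be a standard normal variable. Donsker's theorem for uniformly bounded triangular arrays and the reflection principle give
$$
\frac{\mathbb E[\tau]}L\to\psi(\delta):=\int_0^1\mathbb P(\sqrt t\,|\mathcal N|<\delta)\,dt .
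$$
Hence $\langle a\rangle\le(\delta/\psi(\delta)+o(1))D/\sqrt L$, uniformly over policies. As $\delta\downarrow0$,
$$
\frac{\psi(\delta)}\delta\to\int_0^1\sqrt{\frac2{\pi t}}\,dt=\sqrt{\frac8\pi}.
$$
Since $G\le\theta\langle a\rangle$ for every policy, the proof is complete. ∎

## 5 Comparison with LTI and Constant-Gain Policies

Let $h(K):=\max_{x\in\mathcal X}(\varepsilon^\top|K|-K^\top x)$ be the support-risk function of Hsieh (2026).

### 5.1 The LTI Benchmark

**Proposition 5.1 (Growth of Safe LTI Policies).** *Every robustly safe policy $u(k)=KV(k)$ satisfies*
$$
G\le3\kappa\theta\min_{1\le n\le N}D(n)/n.
$$

*Proof.* As in Hsieh (2026), repeat the worst return. Safety forces $h(K)<1$ and $(1-h(K))^n\ge e^{-D(n)}$, so $h(K)\le D(n)/n$. Now use $Y^-\le h(K)^+$, item 2 of Lemma 2.3 and $G\le\theta\langle a\rangle$. ∎

In the regime of Theorem 4.8, LTI feedback therefore loses a factor of at least $c\sqrt L$. Under square-root-of-time limits in a fixed market, its growth rate vanishes as $N\to\infty$, while $G^\star$ stays bounded away from zero.

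### 5.2 Constant-Gain Drawdown Modulation

For a general schedule, the largest permissible loss at the next stage is the cushion
$$
\mathcal C(k):=V(k)-\max_{i\le k}(1-d_{k+1-i})V(i).
$$
The constant-gain law $u(k)=\mathcal C(k)\gamma$ respects this bound when $h(\gamma)\le1$. Two limits are enough to make every such gain inefficient.

**Proposition 5.2 (Suboptimality of Constant Gains).** *Let $d_1=\theta$ and $d_n=1/2$ for $n\ge2$. Then $G^\star\ge c\,\theta^2$ for every $N$. In contrast, for each fixed $\gamma$ with $h(\gamma)\le1$, the constant-gain law has $\limsup_{N\to\infty}G\le4\theta^3$.*

*Proof.* The first claim follows from Corollary 4.6, since $p=2$ and $\beta_1\ge\theta\log2$.

For the second, write $V_{\max}$ for the running maximum, so that $\mathcal C=\min\{\theta V,\ V-V_{\max}/2\}$. Let $Y_\gamma:=\gamma^\top X-\varepsilon^\top|\gamma|$ and $a_\gamma:=\gamma^\top\Sigma K_\star$.

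*Case 1:* $\mathbb E\log(1+Y_\gamma)\ge0$. Apply item 3 of Lemma 2.3 to the return $Y_\gamma$ with $s=4\theta/3$. This gives $a_\gamma\le4\theta$. The exposure of the policy is $a_\gamma\mathcal C/V\le4\theta^2$, so $G\le4\theta^3$.

*Case 2:* $\mathbb E\log(1+Y_\gamma)<0$, possibly $-\infty$. Let $z:=V/V_{\max}-1/2$. Then $\mathcal C/V_{\max}$ is at least $\theta z$, and it equals $z$ when $z\le\theta/2$.

Choose $\delta>0$ with $\mathbb P(Y_\gamma<-\delta)>0$. Each such return multiplies $z$ by at most $1-\delta\theta$. A fixed number of them therefore brings $z$ into $[0,\theta/2]$ from any state. There, $z$ is multiplied by $1+Y_\gamma$ at each stage. A random walk with negative drift has positive probability of never exceeding its starting point, so $z$ then stays in $[0,\theta/2]$ with probability bounded below.

Thus the conditional probability that $V_{\max}$ is eventually constant is bounded below at every stage. By Lévy's zero–one law, this event has probability one. Since $V\ge V_{\max}/2$ and the logarithmic returns are bounded, $G\to0$ by bounded convergence. ∎

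## 6 Numerical Illustration

We evaluate Definition 2.4 for $\theta=1/32$, $\kappa\le8$ and $N=\ell=1024$. Take logarithmic limits $0.02$, $0.04$, $0.10$ and $0.20$ on windows of $1$, $16$, $256$ and $1024$ stages. The first six ranks are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $10^3\beta_r$ | 6.25 | 6.25 | 6.25 | 6.26 | 8.87 | 10.00 |
| $10^3\beta_r/\sqrt{2\log(r+1)}$ | 5.31 | 4.22 | 3.76 | 3.49 | 4.69 | 5.07 |

The minimum over all eleven ranks occurs at $r=4$, so $\sigma_\star\approx0.0035$. The two long windows determine this value, and deleting the two short ones leaves it unchanged. Since $\beta_1/\sigma_\star\approx1.8$, the example is far from the asymptotic regime of Theorem 4.4(b). Only the constant-factor statement (a) applies to it.

## 7 Conclusion

Under Assumption 2.2, one explicit number determines the order of optimal growth for every schedule of hard drawdown limits. It also determines the leading constant when the Sharpe ratio is small and no single scale dominates. A filtered linear policy attains these rates, and stress tests at many scales bound all other causal policies. The constants in Theorem 4.4(a) have not been optimized. The exact constant for a single tight window remains open between $1/2$ and $\sqrt{\pi/8}$.

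## References

Ames, A. D., Xu, X., Grizzle, J. W., and Tabuada, P. (2017). Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8).

Cherny, V. and Obłój, J. (2013). Portfolio optimisation under non-linear drawdown constraints in a semimartingale financial model. *Finance and Stochastics*, 17(4).

Cruz, R. L. (1991). A calculus for network delay, Part I. *IEEE Transactions on Information Theory*, 37(1).

Cvitanić, J. and Karatzas, I. (1994). On portfolio optimization under "drawdown" constraints. *IMA Volumes in Mathematics and its Applications*, 65.

Dubins, L. E. and Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. *Astérisque*, 157–158.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1).

Grossman, S. J. and Zhou, Z. (1993). Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 3(3).

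Hernández-Bustos, D. and Hernández-Hernández, D. (2023). Portfolio management under drawdown constraint in discrete-time financial markets. *Journal of Applied Probability*, 60(1).

Hsieh, C.-H. (2023). On data-driven drawdown control with restart mechanism in trading. *IFAC-PapersOnLine*, 56(2).

Hsieh, C.-H. (2026). On control of drawdown: Robust invariance and optimality. arXiv:2609.23272.

Hsieh, C.-H. and Barmish, B. R. (2017). On drawdown-modulated feedback control in stock trading. *IFAC-PapersOnLine*, 50(1).

Kardaras, C., Obłój, J., and Platen, E. (2017). The numéraire property and long-term growth optimality for drawdown-constrained investments. *Mathematical Finance*, 27(1).

Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35(4).

Klass, M. J. and Nowicki, K. (2005). The Grossman and Zhou investment strategy is not always optimal. *Statistics & Probability Letters*, 74(3).

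Lewko, A. and Lewko, M. (2015). An exact asymptotic for the square variation of partial sum processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 51(4).

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24(6).

Taylor, S. J. (1972). Exact asymptotic estimates of Brownian path variation. *Duke Mathematical Journal*, 39(2).

Wabersich, K. P. and Zeilinger, M. N. (2021). A predictive safety filter for learning-based control of constrained nonlinear dynamical systems. *Automatica*, 129.

Yang, Z. G. and Zhong, L. (2013). Towards optimal portfolio strategy to control maximum drawdown: The case of risk based dynamic asset allocation. *China Finance Review International*, 3(2).
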